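\documentclass{article}
\usepackage{fullpage,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\etr}{\mathcal{E}_{\mathrm{tr}}}

\begin{document}

\title{Representation Bayesian Risk Decompositions\\ without a Hybrid Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Wu, Guo, Chen, Liang, Jha and Chalasani (2020), which writes the target risk of the source Bayes predictor exactly as its source risk plus four shift terms. The original proof constructs a hybrid distribution, telescopes through two intermediate risks, and then splits one of the resulting differences. We give a proof by one cancellation: in the sum of the five terms, the source label entropy is integrated against the zero measure, and what is left is the target risk. The proof uses no auxiliary distribution, intermediate risk or lemma. It adds no assumptions, and in particular covers singular targets and infinite risk. We also derive the multi-source bound of the same paper without the max--min inequality.
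\end{abstract}

\section{Introduction}
\label{sec:intro}

A predictor trained on top of a representation $\phi$ in a source domain $s$ may perform differently in a target domain $t$. Much of domain adaptation theory bounds this change from above~\cite{BD10,JSR19,ZCZG19}. Wu et al.~\cite{Wu20} account for it exactly. For cross entropy loss and the source Bayes predictor $f^s_\phi$, their main theorem is
\begin{align}
\label{eq:main}
R^t(f^s_\phi\circ\phi)
= R^s(f^s_\phi\circ\phi)+\KL^{s,t}_\phi+\delta^{s,t}_\phi+\zeta^{s,t}_\phi+\tau^{s,t}_\phi .
\end{align}
The four shift terms record (1) the change of the label distribution given the representation ($\KL$ and $\delta$), (2) the reweighting of representations seen in the source ($\zeta$), and (3) the target mass that the source does not see ($\tau$).

Their proof moves from one risk to the other in stages, and so do the proofs of closely related decompositions~\cite{JSR19,CNY23}. This requires distributions and risks that do not occur in the statement. In this paper we show that \emph{the five terms of (\ref{eq:main}) can be summed directly, once they are grouped by integrand.}

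\subsection{Overview of the proof and results}

\noindent\textbf{Single-Source Domain Adaptation}.
Let $p$ and $q$ be the source and target label distributions given the representation. The proof of (\ref{eq:main}), stated as Theorem~\ref{thm:single}, consists of two observations about its right-hand side.
\begin{itemize}
\item The source entropy $H(p)$ occurs four times, integrated against four signed measures whose sum is zero.
\item What remains is the target average of $d_{\KL}(q\,\|\,p)+H(q)$. This is the cross entropy, so its average is the target risk.
\end{itemize}
Appendix~\ref{app:single} gives the complete proof, which has one displayed equation. The theorem is due to Wu et al., and their proof is already short and elementary. Our contribution is to remove its intermediate objects and steps.

\medskip
\noindent\textbf{Multi-Source Domain Adaptation}.
The identity bounds the risk of every source predictor on every source by one constant. Substituting this constant gives the multi-source bound of~\cite{Wu20} (Theorem~\ref{thm:multi}).

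\section{Preliminaries}
\label{sec:pre}

\noindent\textbf{Domains and representations}.
We keep the notation of~\cite{Wu20}. A domain $e$ is the law of an input $X^e$ and a label $Y^e\in[K]$. A representation is a measurable map $\phi$ from inputs to a measurable space $\Omega$. We write $\mu^e$ for the law of $\Phi^e=\phi(X^e)$.

\medskip
\noindent\textbf{Cross entropy}.
For $p,q$ in the probability simplex $\Delta_K$, put
\[
H_p(q)=\sum_y q_y\log\frac1{p_y},\qquad
H(q)=H_q(q),\qquad
d_{\KL}(q\,\|\,p)=\sum_y q_y\log\frac{q_y}{p_y}.
\]
A summand is $0$ if $q_y=0$, and is $+\infty$ if $q_y>0=p_y$. Recall that $0\le H(q)\le\log K$ and $d_{\KL}\ge0$~\cite{CT06}. Adding logarithms term by term gives the textbook identity
\begin{align}
\label{eq:log}
d_{\KL}(q\,\|\,p)+H(q)=H_p(q),
\end{align}
where both sides are $+\infty$ if $q_y>0=p_y$ for some $y$.

\medskip
\noindent\textbf{Bayes predictors and risk}.
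A Bayes predictor for $e$ is a measurable $f^e_\phi:\Omega\to\Delta_K$ such that $\Pr[\Phi^e\in B,\,Y^e=y]=\int_B[f^e_\phi]_y\,d\mu^e$ for all $y$ and all measurable $B$. This determines $f^e_\phi$ only $\mu^e$-almost everywhere. We fix an arbitrary version on all of $\Omega$ and use it in every term. The risk of a measurable $f:\Omega\to\Delta_K$ is $R^e(f\circ\phi)=\mathbb{E}\big[-\log[f(\Phi^e)]_{Y^e}\big]$. Written against the joint law just described, it is
\begin{align}
\label{eq:risk}
R^e(f\circ\phi)=\int_\Omega H_{f(\gamma)}\big(f^e_\phi(\gamma)\big)\,\mu^e(d\gamma)\ \in[0,\infty].
\end{align}

\section{Single-Source Domain Adaptation}
\label{sec:single}

From now on $p=f^s_\phi$ and $q=f^t_\phi$. All integrals are over $\Omega$, and we suppress the argument $\gamma$.

\subsection{The Exact Decomposition}

We first recall the terms defined in~\cite{Wu20}, where $H(p)$ and $H(q)$ are written $H(Y^s|\,\gamma^s)$ and $H(Y^t|\,\gamma^t)$.

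\begin{definition}[\textbf{Conditional Label Divergences}]
The domain KL-divergence and the domain Bayesian divergence are
\[
\KL^{s,t}_\phi=\int d_{\KL}(q\,\|\,p)\,d\mu^t,\qquad
\delta^{s,t}_\phi=\int\big(H(q)-H(p)\big)\,d\mu^t .
\]
\end{definition}

\begin{definition}[\textbf{Covariate Shift Terms}]
\label{def:shift}
Let $\mu^t=\omega\mu^s+\mu^t_1$ be the Lebesgue decomposition of $\mu^t$. Here $\omega\ge0$ is the density of the absolutely continuous part, so $\int\omega\,d\mu^s\le1$, and $\mu^t_1$ is singular with respect to $\mu^s$. The absolute continuous risk, the singular risk and the covariate shift are
\[
\zeta^{s,t}_\phi=\int(\omega-1)H(p)\,d\mu^s,\qquad
\tau^{s,t}_\phi=\int H(p)\,d\mu^t_1,\qquad
\mu^{s,t}_\phi=\int H(p)\,d(\mu^t-\mu^s).
\]
\end{definition}

\begin{theorem}[\textbf{Exact Single-Source Decomposition}~\cite{Wu20}]
\label{thm:single}
For all domains $s,t$ and every representation $\phi$, the following equality holds in $[0,\infty]$:
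\[
R^t(f^s_\phi\circ\phi)
=\underbrace{R^s(f^s_\phi\circ\phi)}_{\text{source risk}}
+\underbrace{\KL^{s,t}_\phi+\delta^{s,t}_\phi}_{\text{label divergence}}
+\underbrace{\zeta^{s,t}_\phi+\tau^{s,t}_\phi}_{\text{covariate shift}} .
\]
It also holds with $\mu^{s,t}_\phi$ in place of $\zeta^{s,t}_\phi+\tau^{s,t}_\phi$.
\end{theorem}

\subsection{Comparison with existing proofs}
\label{sec:comparison}

\noindent\textbf{The hybrid argument}.
The only earlier proof of Theorem~\ref{thm:single} that we know is in Appendix~A of~\cite{Wu20}. It uses a third domain $m$, with representation law $\mu^t$ and conditional label law $p$, and telescopes along
\[
R^t(f^s_\phi\circ\phi),\qquad R^t(f^t_\phi\circ\phi),\qquad
R^m(f^s_\phi\circ\phi),\qquad R^s(f^s_\phi\circ\phi).
\]
The first lemma there identifies the three consecutive differences as $\KL^{s,t}_\phi$, $\delta^{s,t}_\phi$ and $\mu^{s,t}_\phi$, and leaves these verifications to the reader. The second lemma splits $\mu^{s,t}_\phi$. With all verifications written out, the two proofs compare as follows.
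\begin{center}
\begin{tabular}{lcc}
\toprule
 & Hybrid argument & Appendix~\ref{app:single}\\
\midrule
Auxiliary distributions & 1 & 0\\
Risks evaluated by (\ref{eq:risk}) & 4 & 2 (those in the statement)\\
Intermediate lemmas & 2 & 0\\
Algebraic steps & telescoping, 3 differences, 1 splitting & 1 regrouping\\
\bottomrule
\end{tabular}
\end{center}
Both proofs rest on (\ref{eq:log}), (\ref{eq:risk}) and the equation $\mu^t=\omega\mu^s+\mu^t_1$. The extra steps of the hybrid argument interpret individual terms as differences of risks. That interpretation is useful, but the equality does not need it.

\medskip
\noindent\textbf{Other decompositions}.
The same hybrid appears earlier in the proof of Theorem~2 of Johansson, Sontag and Ranganath~\cite{JSR19}. They add and subtract its risk, split according to the size of the source density, and obtain an upper bound for bounded losses. Cai, Namkoong and Yadlowsky~\cite{CNY23} obtain an exact decomposition with different terms, by telescoping through a covariate distribution shared by the two domains. Appendix~\ref{app:related} discusses further work.

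\medskip
\noindent\textbf{Other losses}.
Wu et al.\ remark that their results extend to other losses, and the same is true of our proof. For a measurable $\ell:\Delta_K\times[K]\to[0,\infty]$, redefine $H_p(q)=\sum_yq_y\ell(p,y)$ and $H(q)=H_q(q)$. Suppose that $\ell$ is proper, meaning $H(q)\le H_p(q)$ for all $p,q$, and that $\ell(u,\cdot)$ is finite for some $u$. Then $0\le H\le\max_y\ell(u,y)$. Replace $d_{\KL}(q\,\|\,p)$ by the usual divergence $H_p(q)-H(q)\ge0$ of the loss~\cite{GR07}. Now (\ref{eq:log}) holds by definition, and Appendix~\ref{app:single} applies unchanged.

\subsection{Analysis of an example with disjoint supports}

The cancellation can be seen in a two-point example, which also shows why we fix a version of $p$ and allow infinite values.

\begin{example}[\textbf{A purely singular target}]
Let $\Omega=\{0,1\}$ and $K=2$. The source is concentrated at $\gamma=0$, the target at $\gamma=1$, and the label is always $1$ in both. For any $a\in[0,1]$, the choice $p(1)=(a,1-a)$ gives a valid source Bayes predictor. Then
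\[
R^s(f^s_\phi\circ\phi)=\zeta^{s,t}_\phi=0,\qquad
\tau^{s,t}_\phi=-\delta^{s,t}_\phi=H\big((a,1-a)\big),\qquad
R^t(f^s_\phi\circ\phi)=\KL^{s,t}_\phi=\log\frac1a .
\]
The decomposition holds for every $a$. At $a=0$ both of its sides are infinite.
\end{example}

\noindent\textbf{Explanation by cancellation}.
The terms $\delta^{s,t}_\phi$ and $\tau^{s,t}_\phi$ depend on $a$, which the two domains do not determine. Such ambiguity outside the source support has been pointed out in~\cite{CNY23,CX25}. It does not affect the theorem, because $H(p)$ cancels whatever its values are.

\section{Multi-Source Domain Adaptation}
\label{sec:multi}

Now let $\etr$ be a nonempty family of source domains and let $e_0$ be the target.

\begin{definition}[\textbf{Predictor Adaptation Gap}~\cite{Wu20}]
Provided that no difference below has the form $\infty-\infty$, set
\[
d_\phi(e_0,\etr)=\inf_{e'\in\etr}\ \sup_{e\in\etr}
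\big[R^{e_0}(f^e_\phi\circ\phi)-R^{e'}(f^e_\phi\circ\phi)\big].
\]
\end{definition}

\begin{theorem}[\textbf{Multi-Source Bound}~\cite{Wu20}]
\label{thm:multi}
For every $\phi$ for which the gap is defined,
\[
\sup_{e\in\etr}R^{e_0}(f^e_\phi\circ\phi)\le
\underbrace{\sup_{e\in\etr}R^e(f^e_\phi\circ\phi)}_{S}
+\underbrace{\sup_{e,e'\in\etr}\big[\KL^{e,e'}_\phi+\delta^{e,e'}_\phi+\mu^{e,e'}_\phi\big]}_{D}
+\,d_\phi(e_0,\etr).
\]
\end{theorem}

The original proof takes the infimum over $e'$ before the supremum over $e$, and exchanges them by the max--min inequality. Appendix~\ref{app:multi} takes them in the order in which the gap is defined, so no exchange is needed.

\section{Broader Impact}

This work shortens the proofs of known results and may make them easier to teach and to check. It introduces no algorithm or data set.

\appendix

\section{Proof of Theorem~\ref{thm:single}}
\label{app:single}

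By (\ref{eq:risk}), the source risk is $\int H(p)\,d\mu^s$. Add the four shift terms and collect the occurrences of $H(p)$:
\begin{align*}
&R^s(f^s_\phi\circ\phi)+\KL^{s,t}_\phi+\delta^{s,t}_\phi+\zeta^{s,t}_\phi+\tau^{s,t}_\phi\\
&\qquad=\int\underbrace{\big[d_{\KL}(q\,\|\,p)+H(q)\big]}_{=\,H_p(q)\text{ by (\ref{eq:log})}}\,d\mu^t
+\int H(p)\,d\underbrace{\big[\mu^s-\mu^t+(\omega-1)\mu^s+\mu^t_1\big]}_{=\,0\text{ since }\mu^t=\omega\mu^s+\mu^t_1}.
\end{align*}
By (\ref{eq:risk}) again, this is $R^t(f^s_\phi\circ\phi)$. The regrouping is valid because the entropies are bounded, the four signed measures are finite, and $d_{\KL}\ge0$. With $\mu^{s,t}_\phi$ in place of $\zeta^{s,t}_\phi+\tau^{s,t}_\phi$, the second bracket reads $\mu^s-\mu^t+(\mu^t-\mu^s)$, which is also zero. \qed

\section{Proof of Theorem~\ref{thm:multi}}
\label{app:multi}

Theorem~\ref{thm:single}, with source $e$ and target $e'$, gives $R^{e'}(f^e_\phi\circ\phi)\le S+D$ for all $e,e'\in\etr$. Note that $0\le S\le\log K$. If $D<\infty$, these risks are finite, and so
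\[
R^{e_0}(f^e_\phi\circ\phi)\le S+D+\big[R^{e_0}(f^e_\phi\circ\phi)-R^{e'}(f^e_\phi\circ\phi)\big].
\]
Take the supremum over $e$ and then the infimum over $e'$. If $D=\infty$, the claimed upper bound is $+\infty$, since choosing $e=e'$ shows that $d_\phi(e_0,\etr)\ge-\log K$. \qed

\section{More Related Work}
\label{app:related}

Identity (\ref{eq:log}) is classical~\cite{CT06}. Its analogue for proper losses underlies the decompositions of forecast scores~\cite{GR07,Br09}. Under distribution shift, Federici, Tomioka and Forr\'e~\cite{FTF21} bound the test error by the information that a representation loses plus a conditional KL divergence on the representation. In strategic classification, Gois et al.~\cite[Appendix~C.1]{Go26} split the cross entropy after adaptation into an incomplete information error, a transfer error and an entropy. These decompositions have different terms from (\ref{eq:main}), and our proofs do not use them.

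\end{document}
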